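# Estimation and inference for high-dimensional additive instrumental-variables regression without sparse treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables identify causal effects under unmeasured confounding, and an additive first stage lets them act nonlinearly on many treatments. Existing confidence intervals for this model require the number $s$ of nonzero effects to be polynomially smaller than $n^{1/2}$. We give a polynomial-time procedure that removes this restriction when linear combinations of the treatments have bounded sixth moments. Suppose that the first stage is sparse with Hölder smoothness $d>1/2$, and that one column of a precision matrix is weakly sparse. Our intervals are then valid and have length of order $n^{-1/2}$ for every $s$. They attain the variance of the oracle estimator once $s\log(pqn)=o(n)$, where $p$ and $q$ count the treatments and instruments. Both thresholds are sharp. For $d<1/2$, root-$n$ estimation is impossible at a sparsity polynomially below $n$, and the oracle variance is unattainable when $s\log p$ has order $n$.

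## 1. Introduction

In genetical genomics, thousands of gene expressions may affect a trait, and genetic variants serve as instruments for them. Each expression plausibly depends on a few variants, possibly nonlinearly. It is harder to believe that only a few expressions affect the trait. Inference that tolerates many small treatment effects is therefore desirable.

Regularized estimators for many endogenous treatments were studied by Gautier and Rose (2011), Lin et al. (2015) and Zhu (2018). Gold et al. (2020) and Belloni et al. (2022) constructed confidence intervals from linear combinations of instruments. The latter need $s\log(pqn)=o(n^{1/2})$ and an equally sparse combination. Niu, Gu and Li (2022), cited below as NGL, allow each treatment to be a sum of $r$ smooth functions of the instruments. With smoothness $d>3/2$ and $m\asymp n^{1/(2d+1)}$ splines per function, their normality theorem requires
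$$
r^{7/2}\,s\,m\log(pqm)=o(n^{1/2}), \tag{1}
$$
along with two other rate conditions and a bound on the $L_1$ norm of the effects. For $d=2$ and fixed $r$, this means $s\ll n^{3/10}$. Even given a rate-optimal initial estimator, the product-rate condition of Chernozhukov et al. (2018) would stop at $s\ll n^{2d/(2d+1)}$.

More is known without endogeneity. For Gaussian designs, a sparse precision column permits nearly linear sparsity (Javanmard and Montanari, 2018) or dense coefficients (Bradic et al., 2022). Bradic et al. (2019) and Gu et al. (2026) also go beyond product rates, and the former find a threshold $1/2$ for an index of approximate sparsity. In those regression problems the design is observed. Here its role is played by $p$ unknown conditional means, each estimable only at a nonparametric rate, and their errors can accumulate over the nonzero effects.

This article makes three contributions. First, under a moment condition on the treatments, we estimate the effects at the rate of the lasso with a known first stage (Theorem 1). Second, we obtain root-$n$ intervals with no condition on $s$, and the normal limit of NGL whenever $s\log(pqn)=o(n)$ (Theorem 2). A variant without the moment condition reaches the conclusion of NGL under weaker hypotheses than theirs (Theorem 3). Third, we prove that neither the smoothness threshold $1/2$ nor the sparsity threshold $n/\log p$ can be improved (Theorems 4 and 5). We know of no earlier inference result for many endogenous treatments that covers this range of $s$, even with a linear first stage.

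Several ingredients are borrowed. Section 3 builds a multiaccurate predictor (Hébert-Johnson et al., 2018) with the exponentiated gradient algorithm of Kivinen and Warmuth (1997). Okoroafor et al. (2025) also obtain multiaccuracy from exponential weights. We use iterative soft thresholding (Daubechies et al., 2004), geometric batch sizes (Friedlander and Schmidt, 2012) and recursive gradient estimates (Nguyen et al., 2017). Lemma A.1 adapts Bernstein's argument for absolutely convergent Fourier series. The lower bounds use mixtures in the manner of Robins et al. (2009) and Cai and Guo (2017).

## 2. The sparse additive instrumental-variables model

We observe $n$ independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^p\times[0,1]^q$, where
$$
y=x^{\mathrm T}\beta+\eta,\qquad x_k=F_k(z)+\varepsilon_k,\qquad F_k(z)=\sum_{j=1}^q f_{jk}(z_j)\quad(k=1,\dots,p).
$$
The errors may depend on one another. Fix a target coordinate $\ell$, and put $\Sigma=E(FF^{\mathrm T})$ and $\theta=\Sigma^{-1}e_\ell$. Whenever $s\ge1$ appears, $\beta$ has at most $s$ nonzero entries.

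We write $P$ for expectation over a new observation with fitted quantities held fixed, $\|\cdot\|_{P,t}$ for the $L_t(P)$ norm, and $P_N$ for the average over a batch of size $N$. The constants $c,C>0$ depend only on the fixed constants in the assumptions and on the tuning constants $c_1,\dots,c_4$. The tuning constants are taken sufficiently large. All of $p,q,r,s,m$ may grow with $n$.

**Assumption 1.** For each $k$, at most $r$ of the $f_{jk}$ are nonzero. Each has mean zero and is bounded by $C_0$, and its derivative of order $k_0=\lceil d\rceil-1$ is Hölder with exponent $d-k_0$ and constant $C_0$. Given $z$, each of $\eta,\varepsilon_1,\dots,\varepsilon_p$ is centered and sub-Gaussian with parameter $\sigma$, and $E(\eta^2\mid z)=\sigma_0^2\ge c_0>0$.

Let $U$ be the vector of normalized B-splines of fixed degree $D\ge\max(1,k_0)$ on $m\le n$ equal subintervals of $[0,1]$. Put $g_\gamma(z)=\sum_j\gamma_j^{\mathrm T}U(z_j)$. Since the B-splines sum to one, we always require $1^{\mathrm T}\gamma_j=0$.

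**Assumption 2.** There is $\rho>0$ such that $\operatorname{var}(g_\gamma)\ge(\rho/m)\sum_{j\in J}\|\gamma_j\|_2^2$ whenever $|J|\le r$ and $\sum_{j\notin J}\|\gamma_j\|_2\le3\sum_{j\in J}\|\gamma_j\|_2$.

This is the group restricted eigenvalue condition of NGL with the constant directions removed. The error conditions in Assumption 1 are stated given the whole vector $z$, which is how NGL use theirs. Their density condition is not needed.

Our procedure uses a finite set of bounded test functions. Let $\mathcal P_M$ be the piecewise polynomials of degree $D$ on $M$ equal subintervals, and let $\pi_0,\dots,\pi_D$ be the orthonormal Legendre polynomials on $[0,1]$. Put $H_{0t}=1$ and $H_{ut}=\sqrt2\cos\{\pi u(t+1/2)/M\}$ for $0<u<M$. The functions
$$
w\mapsto H_{ut}\,\pi_i(Mw-t),\qquad t=\min(\lfloor Mw\rfloor,M-1),
$$
indexed by $(u,i)$, form an orthonormal basis of $\mathcal P_M$ bounded by $(4D+2)^{1/2}$. Divide them by this bound, evaluate them at each $z_j$, and include both signs. Let $\mathcal T$ collect the resulting functions for all $M\le2n^2$ of the form $2^i$ or $m2^i$.

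Write $\|g\|_{\mathcal T}$ for the least $\sum|a_\phi|$ such that $g=\sum_{\phi\in\mathcal T}a_\phi\phi$, so that $\|g\|_\infty\le\|g\|_{\mathcal T}$. Define
$$
L=\log(np|\mathcal T|)\asymp\log(pqn),\qquad\lambda=(L/n)^{1/2},\qquad a_n=rm\lambda^2+r^2m^{-2d}.
$$

Take $n$ even and split the sample into halves. Divide the first half into five parts of size $\lfloor n/10\rfloor$. On part 1, compute the group lasso fits
$$
\hat\gamma_k\in\arg\min_\gamma\Big\{\tfrac12\widehat{\operatorname{var}}(x_k-g_\gamma)+c_1\lambda\sum_j\|\gamma_j\|_2\Big\},\qquad\hat F_k=g_{\hat\gamma_k}+P_N(x_k-g_{\hat\gamma_k}),
$$
where $\widehat{\operatorname{var}}$ is the variance under $P_N$.

**Lemma 1.** *Let Assumptions 1–2 hold with $d>1/2$, and let $a_n\le c\lambda$ for a small enough $c$. With probability at least $1-C/n$, for all $k$ we have $\|\hat F_k-F_k\|_{P,2}^2\le Ca_n$ and*
$$
\hat F_k-F_k=g_k+g_k',\qquad\|g_k\|_{\mathcal T}\le Ca_n/\lambda,\qquad\|g_k'\|_\infty\le Cr/n.
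$$

Since $r/n\le a_n$, on this event $\|\hat F_k-F_k\|_\infty\le Ca_n/\lambda$, and every square-integrable $w$ satisfies
$$
|P(\hat F_k-F_k)w|\le Ca_n\Big\{\lambda^{-1}\max_{\phi\in\mathcal T}|P\phi w|+\|w\|_{P,2}\Big\}. \tag{2}
$$

## 3. Non-asymptotic analysis

The vectors $\beta$ and $\theta$ solve $P\{F(y-x^{\mathrm T}\beta)\}=0$ and $P(Fx^{\mathrm T}\theta)=e_\ell$. We therefore need to estimate $P(Fv)$ for various responses $v=v(y,x)$. For any $h=h(z)$, the usual doubly robust identity reads
$$
P\{\hat Fv+(x-\hat F)h\}=P(Fv)+P(\hat F-F)(v-h). \tag{3}
$$
By (2), the last term is small if $v-h$ is nearly orthogonal to $\mathcal T$. This can be arranged even when $E(v\mid z)$ cannot be estimated consistently.

Given a bound $V>0$, a batch of size $N\le n$ and $\zeta\in(0,1]$, put $\lambda_N=(L/N)^{1/2}$. Let $\operatorname{clip}$ denote projection onto $[-V/\lambda_N,V/\lambda_N]$. Define probability weights $w_i$ on $\mathcal T$ and functions $h_i$ by
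$$
w_i(\phi)\propto\exp\Big[\frac{\lambda_N}{8V}\sum_{t<i}\phi(z_t)\{\operatorname{clip}(v_t)-h_t(z_t)\}\Big],\qquad h_i=\frac{\zeta V}{\lambda_N}\sum_\phi w_i(\phi)\phi,\qquad\hat h=\frac1N\sum_{i=1}^Nh_i, \tag{4}
$$
where $t$ and $i$ index the observations in the batch.

**Lemma 2.** *If $\|v\|_{P,2}\le V$, then with probability at least $1-1/n$,*
$$
\frac{\zeta V}{\lambda_N}\max_{\phi\in\mathcal T}|P\phi(v-\hat h)|+\frac14\|\hat h\|_{P,2}^2\le\|E(v\mid z)\|_{P,2}^2+83\zeta V^2 .
$$

Given $2N$ unused observations, compute $\hat h$ from the first $N$ with $\zeta=1$. On the other $N$, compute the vector
$$
\mathcal M(v;V,N)=P_N\operatorname{clip}\{\hat Fv+(x-\hat F)\hat h\},
$$
clipping coordinatewise. Set $\mathcal M=0$ when $V=0$.

**Assumption 3.** For constants $\kappa,B>0$ and $\Lambda\ge2\kappa$, we have $\lambda_{\min}(\Sigma)\ge\kappa$, $\|\beta\|_2\le B$, and $\|x^{\mathrm T}w\|_{P,6}^2\le\Lambda\|w\|_2^2$ for all $w$.

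The bound on $\beta$ is weaker than the $L_1$ bound of NGL. The moment bound is not among their hypotheses, although Belloni et al. (2022) use a fourth-moment version. By Jensen's inequality it also holds for $F$. Hence $\|I-\Sigma/\Lambda\|_{\rm op}\le\chi$, where $\chi=1-\kappa/\Lambda\in[1/2,1)$.

**Lemma 3.** *Let Assumption 3 hold, and fix $\hat F$ in the event of Lemma 1. If $\|v\|_{P,6}\le V$, then $\|\mathcal M(v;V,N)-P(Fv)\|_\infty\le CV\lambda_N$ with probability at least $1-3/n$.*

Let $T=\lceil\log n/\log(1/\chi)\rceil$ and $N_t=\lceil(1-\chi)\chi^tn/40\rceil$. For large $n$, one part of the sample holds disjoint batches of sizes $2N_0,\dots,2N_T$, and $\lambda_{N_t}\le C\lambda\chi^{-t/2}$. Let $V_0$ be a constant that bounds $\|y\|_{P,6}+\|x^{\mathrm T}w\|_{P,6}$ over $\|w\|_2\le3\max(B,1/\kappa)/(1-\chi)^2$.

Write $\operatorname{soft}_\tau$ for coordinatewise soft thresholding, and put $\tau_t=c_2\lambda\chi^{-t/2}$. Starting from $\beta^{T+1}=\theta^{T+1}=0$, run the following recursions for $t=T,\dots,0$ on parts 2 and 3, respectively:
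$$
\begin{aligned}
\beta^t&=\operatorname{soft}_{\tau_t}\big[\beta^{t+1}+\Lambda^{-1}\mathcal M(y-x^{\mathrm T}\beta^{t+1};V_0,N_t)\big],\\
\theta^t&=\operatorname{soft}_{\tau_t}\big[\theta^{t+1}+\Lambda^{-1}\{e_\ell-\mathcal M(x^{\mathrm T}\theta^{t+1};V_0,N_t)\}\big].
\end{aligned}
$$
Set $\hat\beta=\beta^0$ and $\hat\theta=\theta^0$. For $i=1,2$, define $R_i(\xi)=\{\sum_k\min(|\xi_k|,\lambda)^i\}^{1/i}$.

**Theorem 1.** *Let Assumptions 1–3 hold with $d>1/2$, and let $a_n\le c\lambda$. For large $n$, with probability at least $1-C(\log n)/n$,*
$$
\|\hat\beta-\beta\|_i\le CR_i(\beta),\qquad\|\hat\theta-\theta\|_i\le CR_i(\theta)\qquad(i=1,2).
$$
*In particular, $\|\hat\beta-\beta\|_1\le Cs\lambda$ and $\|\hat\beta-\beta\|_2\le Cs^{1/2}\lambda$.*

The $L_1$ bound of NGL is larger by a factor of order at least $rm^{1/2}$, and it requires $r^{3/2}sm^{1/2}\lambda$ to be small. Theorem 1 places no restriction on $s$, and the estimator does not use $s$.

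## 4. Inference

Debiasing requires $\Sigma$ times the estimation error to be small in every coordinate, which Theorem 1 does not give. We therefore refine $\hat\beta$ on part 4, this time with growing thresholds and shrinking batches. Put $\mu_t=c_3\lambda\sum_{i=0}^t\chi^{i/2}$ and $\nu_0=\mathcal M(y-x^{\mathrm T}\hat\beta;V_0,N_0)$. For $t=0,\dots,T-1$, let
$$
\delta_t=\operatorname{soft}_{\mu_t}(\nu_t),\qquad\nu_{t+1}=\nu_t-\Lambda^{-1}\mathcal M(x^{\mathrm T}\delta_t;\Lambda^{1/2}\|\delta_t\|_2,N_{t+1}),
$$
and set $\check\beta=\hat\beta+\Lambda^{-1}\sum_{t<T}\delta_t$.

**Lemma 4.** *Under the conditions of Theorem 1, with probability at least $1-C(\log n)/n$, we have $\|\Sigma(\check\beta-\beta)\|_\infty\le C\lambda$, $\|\check\beta-\beta\|_2\le CR_2(\beta)$ and $\|y-x^{\mathrm T}\check\beta\|_{P,6}\le V_0$.*

Let $u=y-x^{\mathrm T}\check\beta$. On part 5, compute $\hat h$ from (4) with $v=u$, $V=V_0$ and $\zeta=\min\{1,(n^{1/2}a_n)^{1/2}\}$. Define
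$$
W=\hat\theta^{\mathrm T}\{\hat Fu+(x-\hat F)\hat h\},\qquad\tilde\beta_\ell^{(1)}=\check\beta_\ell+P_{n/2}W,
$$
where the average is over the second half of the sample. Let $\hat\omega_1^2$ be the sample variance of $W$ on that half. Exchanging the halves gives $\tilde\beta_\ell^{(2)}$, and we put $\tilde\beta_\ell=(\tilde\beta_\ell^{(1)}+\tilde\beta_\ell^{(2)})/2$. By (3) and $\Sigma\theta=e_\ell$, the conditional bias is
$$
\check\beta_\ell+PW-\beta_\ell=(\hat\theta-\theta)^{\mathrm T}\Sigma(\beta-\check\beta)+\hat\theta^{\mathrm T}P(\hat F-F)(u-\hat h). \tag{5}
$$

**Assumption 4.** For constants $b\in[0,1)$ and $s_\Omega$, we have $\sum_k|\theta_k|^b\le s_\Omega$, with $0^0=0$.

NGL impose this on every column of $\Sigma^{-1}$. Their asymptotic variance is $\omega^2=\sigma_0^2\theta_\ell$. We call it the oracle variance, since it results from using the instrument $\theta^{\mathrm T}F$ when the other effects are known. The limits below hold along every sequence of distributions meeting the conditions, and hence uniformly.

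**Theorem 2.** *Let Assumptions 1–4 hold with $d>1/2$, and suppose*
$$
n^{1/2}a_n\to0,\qquad n^{1/2}\lambda^{2-b}\to0. \tag{6}
$$

*(i) If $\operatorname{var}(\eta\mid x,z)\ge c_0$, then, with no sparsity condition on $\beta$, we have $\hat\omega_1=O_p(1)$ and*
$$
(n/2)^{1/2}(\tilde\beta_\ell^{(1)}-\beta_\ell)/\hat\omega_1\rightsquigarrow N(0,1).
$$

*(ii) If $R_2(\beta)\to0$, in particular if $s\log(pqn)=o(n)$, then $\hat\omega_1/\omega\to1$ in probability and*
$$
n^{1/2}(\tilde\beta_\ell-\beta_\ell)/\omega=n^{-1/2}\sum_{i=1}^n\theta^{\mathrm T}F(z_i)\eta_i/\omega+o_p(1)\rightsquigarrow N(0,1).
$$

With $m\asymp n^{1/(2d+1)}$, the first condition in (6) is $rm(L+r)=o(n^{1/2})$. In contrast to (1), it does not involve $s$. If $r$ is bounded and $p,q$ grow polynomially, then (6) holds for every $d>1/2$ and $b<1$.

To dispense with Assumption 3, set $\hat h=0$ and replace $\check\beta$ and $\hat\theta$ by two linear programs, computed on parts 2 and 3:
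$$
\begin{aligned}
\check\beta&\in\arg\min\{\|w\|_1:\ \textstyle\max_\phi|P_N\phi(y-x^{\mathrm T}w)|\le c_4\lambda\},\\
\hat\theta&\in\arg\min\{\|w\|_1:\ \|\hat\Sigma w-e_\ell\|_\infty\le c_4r^2\lambda\}.
\end{aligned}
$$
Here $\hat\Sigma=P_N(\hat Fx^{\mathrm T}+x\hat F^{\mathrm T}-\hat F\hat F^{\mathrm T})$, and an infeasible program returns zero. These programs follow Gautier and Rose (2011) and Cai et al. (2011).

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold with $d>1/2$. Suppose $\max_k\|\Sigma^{-1}e_k\|_1\le m_\Omega$ and $\theta_\ell\ge\vartheta$ for constants $m_\Omega,\vartheta>0$. If*
$$
n^{1/2}a_n\to0,\qquad n^{1/2}r^{3-2b}\lambda^{2-b}\to0,\qquad r^3s\lambda\to0, \tag{7}
$$
*then the modified estimator satisfies the conclusions of Theorem 2(ii).*

NGL also assume these two bounds on $\Sigma^{-1}$. For their $m$, condition (1) implies the first and third parts of (7). They further require $r^{(7-5b)/2}\lambda^{1-b}(m^{1/2}+L^{1/2})\to0$, which implies the second part because $3-2b\le(7-5b)/2$. Thus Theorem 3 covers their whole regime. For fixed $r$, it allows $s=o\{(n/L)^{1/2}\}$.

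## 5. Lower bounds

Take $\ell=1$. Let $\mathcal C(d,s)$ contain the distributions that satisfy Assumptions 1–4 with $r=3$, have at most $s$ nonzero effects, and have $\operatorname{var}(\eta\mid x,z)\ge c_0$. We fix $c_0,\rho,\kappa$ small enough and $C_0,\sigma,\Lambda,B,s_\Omega$ large enough. The proofs use only independent uniform instruments, normal errors, and a vector $\theta$ with one nonzero entry.

**Theorem 4.** *Let $0<d<1/2$, $n^4\le p<q$, $s\to\infty$ and $s\le n/\log n$. For some $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\bar\beta_1}\ \sup_{\mathcal C(d,s)}\operatorname{pr}\big\{|\bar\beta_1-\beta_1|\ge c\,s^{1/(2d+1)}/n\big\}\ge0.4,
$$
*where the infimum is over all estimators. Hence root-$n$ estimation is impossible when $s/n^{d+1/2}\to\infty$.*

**Theorem 5.** *Let $d>0$, $n^4\le p<q$, $\log p=o(n)$ and $\liminf s\log p/n>0$. If an estimator satisfies $n^{1/2}(\bar\beta_1-\beta_1)/\omega\rightsquigarrow N(0,v)$ along every sequence in $\mathcal C(d,s)$, then $v>1$.*

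Suppose $d>1/2$ and $n^4\le p<q\le n^C$. Theorems 2 and 5 show that the normal limit with the oracle variance is attainable over $\mathcal C(d,s)$ if and only if $s\log p=o(n)$.

## 6. Discussion

Above smoothness $1/2$, sparsity of the treatment effects influences the asymptotic variance but not the root-$n$ rate. Below $1/2$, it also influences the rate. We have not settled the case $d=1/2$, the exact rate for $d<1/2$, or the best dependence on $r$. The procedure splits the sample many times, and its tuning depends on the constants in the assumptions. A practical version and a numerical study remain to be developed.

## Appendix A: Some useful lemmas

We use two standard facts about splines (de Boor, 2001, Chapters XI and XII). Every $f$ in Assumption 1 is within $Cm^{-d}$ of a spline in supremum norm. Also, for every coefficient vector $\gamma$,
$$
c\|\gamma\|_2^2/m\le\int_0^1(\gamma^{\mathrm T}U)^2\le C\|\gamma\|_2^2/m. \tag{8}
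$$
Expanding $g\in\mathcal P_M$ in the orthonormal basis and applying Cauchy–Schwarz gives, for each level $M$ used in $\mathcal T$,
$$
\|g(z_j)\|_{\mathcal T}\le CM^{1/2}\Big(\int_0^1g^2\Big)^{1/2}. \tag{9}
$$
In particular, $\|g_\gamma\|_{\mathcal T}\le C\sum_j\|\gamma_j\|_2$. The set $\mathcal T$ also contains a nonzero constant.

**Lemma A.1.** *Let $f$ be as in Assumption 1 with $d>1/2$. Let $M_0\in\{1,m\}$, and let $\bar f\in\mathcal P_{M_0}$ satisfy $\|f-\bar f\|_\infty\le CM_0^{-d}$. Then $f-\bar f=g+g'$ with $\|g(z_j)\|_{\mathcal T}\le CM_0^{1/2-d}$ and $\|g'\|_\infty\le C/n$.*

*Proof.* Let $M_i=2^iM_0$ and $f_0=\bar f$. For $i\ge1$, piecewise Taylor expansion gives $f_i\in\mathcal P_{M_i}$ with $\|f-f_i\|_\infty\le CM_i^{-d}$. By (9), $\|f_i-f_{i-1}\|_{\mathcal T}\le CM_i^{1/2-d}$, and these bounds sum geometrically. Take $g=f_i-f_0$ for the $i$ with $n^2<M_i\le2n^2$. ∎

**Lemma A.2.** *If $\|o\|_\infty\le\tau/2$ and $w=\operatorname{soft}_\tau(\xi+o+g)$, then*
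$$
\|w-\xi\|_2\le\Big\{\sum_k\min(|\xi_k|,2\tau)^2\Big\}^{1/2}+\|g\|_2,\qquad\|w-\xi\|_1\le\sum_k\min(|\xi_k|,2\tau)+\frac{2\|g\|_2^2}{\tau}.
$$

*Proof.* For $|t|\le\tau$, the number $\operatorname{soft}_\tau(\xi_k+t)$ lies between $0$ and $\xi_k$ and within $2\tau$ of $\xi_k$. Since soft thresholding is 1-Lipschitz,
$$
|w_k-\xi_k|\le\min(|\xi_k|,2\tau)+|g_k|\,1\{|g_k|>\tau/2\}.
$$
Both claims follow. ∎

## Appendix B: Proof of results in Section 2

### Proof of Lemma 1

By Hoeffding's inequality and a union bound, with probability at least $1-C/n$, all $|(P_N-P)\phi\phi'|$ and $|P_N\phi\varepsilon_k|$ are at most $C\lambda$, for $\phi,\phi'\in\mathcal T$. On this event, every $g$ in the span of $\mathcal T$ satisfies
$$
|\widehat{\operatorname{var}}(g)-\operatorname{var}(g)|\le C\lambda\|g\|_{\mathcal T}^2,\qquad|(P_N-P)g|+|\widehat{\operatorname{cov}}(g,\varepsilon_k)|\le C\lambda\|g\|_{\mathcal T}. \tag{10}
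$$

Fix $k$, and let $J$ index its nonzero components. Let $\bar F$ be the sum of their spline approximations, so that $\bar F$ is a constant plus some $g_{\bar\gamma}$ supported on $J$. Put $\varrho=\|F_k-\bar F\|_\infty^2\le Ca_n$ and $\Delta=\hat\gamma_k-\bar\gamma$. Let $A_1$ and $A_2$ be the sums of $\|\Delta_j\|_2$ over $J$ and its complement. Optimality gives
$$
\tfrac12\widehat{\operatorname{var}}(g_\Delta)\le\widehat{\operatorname{cov}}(g_\Delta,\varepsilon_k+F_k-\bar F)+c_1\lambda(A_1-A_2).
$$
For large $c_1$, the covariance is at most $c_1\lambda(A_1+A_2)/4+\widehat{\operatorname{var}}(g_\Delta)/4+\varrho$. Therefore
$$
\widehat{\operatorname{var}}(g_\Delta)+3c_1\lambda A_2\le5c_1\lambda A_1+4\varrho. \tag{11}
$$

If $c_1\lambda A_1\le\varrho$, then $A_1\le Ca_n/\lambda$. Otherwise (11) gives $A_2\le3A_1$, and Assumption 2 and (10) give
$$
9c_1\lambda A_1\ge\widehat{\operatorname{var}}(g_\Delta)\ge\{\rho/(rm)-C\lambda\}A_1^2\ge\rho A_1^2/(2rm),
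$$
because $rm\lambda\le a_n/\lambda\le c$. Again $A_1\le Ca_n/\lambda$. In both cases, (10) and (11) yield
$$
\|g_\Delta\|_{\mathcal T}\le Ca_n/\lambda,\qquad\operatorname{var}(g_\Delta)\le Ca_n,\qquad|(P_N-P)g_\Delta|\le Ca_n.
$$

Now $\hat F_k-\bar F=g_\Delta-P_Ng_\Delta+P_N(\varepsilon_k+F_k-\bar F)$. Since $\lambda^2\le a_n$, the last term has size at most $Ca_n^{1/2}\le Ca_n/\lambda$. This proves the $L_2$ bound, and also $\|\hat F_k-\bar F\|_{\mathcal T}\le Ca_n/\lambda$. Finally, apply Lemma A.1 to each component of $F_k-\bar F$, and note that $rm^{1/2-d}\le a_n/\lambda$ by the arithmetic–geometric mean inequality. ∎

## Appendix C: Proof of results in Section 3

### Proof of Lemma 2

By scaling, take $V=1$. Write $\|\cdot\|=\|\cdot\|_{P,2}$, $R=\zeta/\lambda_N$, $\iota=\lambda_N/8$ and $o_i=\operatorname{clip}(v_i)-h_i(z_i)$. Then $|h_i|\le R$ and $|o_i|\le2/\lambda_N$.

Let $Z_i=\sum_\phi\exp\{\iota\sum_{t\le i}\phi(z_t)o_t\}$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives
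$$
Z_i/Z_{i-1}\le\exp\{\iota h_i(z_i)o_i/R+\iota^2o_i^2\}.
$$
Multiply over $i$, bound $Z_N$ below by one of its terms, and use $\log Z_0\le L$. For every $\phi$ we obtain
$$
\sum_iY_i\le RL/\iota=8\zeta N,\qquad\text{where } Y_i=\{R\phi(z_i)-h_i(z_i)-\zeta o_i/8\}o_i.
$$

Let $E_i$ denote expectation given the first $i-1$ observations, and put $t=\lambda_N^2/(72\zeta)$. We have $|Y_i|\le3R|o_i|$ and $E_io_i^2\le2+2\|h_i\|^2$. Hence $t|Y_i|\le1$ and $tE_iY_i^2\le\zeta(1+\|h_i\|^2)/4$. The same exponential inequality shows that the partial products of $\exp(tE_iY_i-tY_i-t^2E_iY_i^2)$ form a supermartingale. By Markov's inequality, with probability at least $1-|\mathcal T|e^{-L}\ge1-1/n$, for all $\phi$,
$$
\sum_i(E_iY_i-tE_iY_i^2)\le8\zeta N+L/t=80\zeta N.
$$

Let $g=E(v\mid z)$. Since $P|v-\operatorname{clip}(v)|\le\lambda_N$ and $Ph_iv\le\|g\|^2+\|h_i\|^2/4$,
$$
\begin{aligned}
E_iY_i-tE_iY_i^2&\ge RP\phi(v-h_i)-Ph_iv+\|h_i\|^2-2\zeta-\zeta(1+\|h_i\|^2)/2\\
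&\ge RP\phi(v-h_i)+\|h_i\|^2/4-\|g\|^2-3\zeta.
\end{aligned}
$$
Average over $i$, and use convexity of $\|\cdot\|^2$ and $\mathcal T=-\mathcal T$. ∎

### Proof of Lemma 3

On the event of Lemma 2, $\max_\phi|P\phi(v-\hat h)|\le CV\lambda_N$ and $\|\hat h\|_{P,2}\le CV$. Put $Q_k=\hat F_kv+(x_k-\hat F_k)\hat h$. By (2), (3) and $a_n\le c\lambda\le c\lambda_N$, we have $|PQ_k-PF_kv|\le CV\lambda_N$.

Also $\|\hat F_k\|_{P,6}\le C$ and $E\{(x_k-\hat F_k)^2\mid z\}\le C$, so $PQ_k^2\le CV^2$. Clipping therefore changes the mean by at most $CV\lambda_N$. Bernstein's inequality bounds $|(P_N-P)\operatorname{clip}(Q_k)|$ by $C\{V\lambda_N+(V/\lambda_N)L/N\}=2CV\lambda_N$, except with probability $2e^{-L}$. A union bound over $k$ finishes the proof. ∎

### Proof of Theorem 1

Work on the event of Lemma 1. Let $\xi$ be $\beta$ or $\theta$, and put $\Delta_t=\|\xi^t-\xi\|_2$. Note that $\|\xi\|_2\le\max(B,1/\kappa)$. Both recursions have the form
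$$
\xi^t=\operatorname{soft}_{\tau_t}\{\xi+o_t+(I-\Sigma/\Lambda)(\xi^{t+1}-\xi)\},
$$
where $\pm\Lambda o_t$ is the error of $\mathcal M$.

Suppose $\Delta_{t+1}\le\|\xi\|_2/(1-\chi)$, as holds for $t=T$. Then $V_0$ is a valid moment bound at step $t$. The batch is independent of the past, so Lemma 3 gives $\|o_t\|_\infty\le\tau_t/2$ with conditional probability at least $1-3/n$. By Lemma A.2,
$$
\Delta_t\le\chi\Delta_{t+1}+\min\{\|\xi\|_2,\ C\chi^{-t/2}R_2(\xi)\}.
$$
This continues the induction, with total failure probability at most $3(T+1)/n$.

Unrolling gives $\max(\Delta_0,\Delta_1)\le CR_2(\xi)+\chi^T\|\xi\|_2$. The last term is at most $CR_2(\xi)$, because $\chi^T\le1/n$ and $R_2(\xi)\ge\min(\|\xi\|_2,\lambda)$. The second part of Lemma A.2 at $t=0$ now gives
$$
\|\xi^0-\xi\|_1\le CR_1(\xi)+CR_2(\xi)^2/\lambda\le CR_1(\xi).\qquad∎
$$

## Appendix D: Proof of results in Section 4

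### Proof of Lemma 4

Work on the event constructed above, so that $\Delta:=\|\hat\beta-\beta\|_2\le B/(1-\chi)$. Define also $\delta_T=\operatorname{soft}_{\mu_T}(\nu_T)$. We show by induction that
$$
\|\delta_t\|_2\le\chi^t\Lambda\Delta,\qquad\Big\|\nu_t-\Sigma\Big(\beta-\hat\beta-\Lambda^{-1}\sum_{i<t}\delta_i\Big)\Big\|_\infty\le\mu_t, \tag{12}
$$
with conditional failure probability at most $3/n$ per step. We use the fact that $\|\operatorname{soft}_\mu(\nu)\|_2$ is the Euclidean distance from $\nu$ to $[-\mu,\mu]^p$.

For $t=0$, Lemma 3 gives the second bound, and the first follows from it. Given (12) at $t$, Lemma 3 gives $\nu_{t+1}=\nu_t-\Sigma\delta_t/\Lambda+o$, where
$$
\|o\|_\infty\le C\chi^t\lambda\chi^{-(t+1)/2}\le c_3\lambda\chi^{(t+1)/2}=\mu_{t+1}-\mu_t
$$
and $C$ does not depend on $c_3$. This proves the second bound at $t+1$. Moreover,
$$
\nu_{t+1}=(\nu_t-\delta_t+o)+(I-\Sigma/\Lambda)\delta_t,
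$$
and the first summand lies in $[-\mu_{t+1},\mu_{t+1}]^p$. Hence $\|\delta_{t+1}\|_2\le\chi\|\delta_t\|_2$.

At $t=T$, (12) gives $\|\Sigma(\beta-\check\beta)\|_\infty\le2\mu_T+\|\delta_T\|_2\le C\lambda$. Summing the first bound gives $\|\check\beta-\beta\|_2\le2\Delta/(1-\chi)$, which implies the other two claims. ∎

### Proof of Theorem 2

Condition (6) implies $a_n/\lambda\to0$ and $\zeta\to0$. Condition on the first half of the sample, within the events of Lemmas 1, 2 and 4 and Theorem 1. Their joint probability tends to one.

*Bias.* Assumption 4 gives $\|\theta\|_1\le s_\Omega\kappa^{b-1}$ and $\|\hat\theta-\theta\|_1\le C\lambda^{1-b}$. Since $E(u\mid z)=F^{\mathrm T}(\beta-\check\beta)$, Lemma 2 gives
$$
\max_\phi|P\phi(u-\hat h)|\le C\lambda/\zeta,\qquad\|\hat h\|_{P,2}^2\le C\{R_2(\beta)^2+\zeta\}\le C. \tag{13}
$$
By (2), (5) and Lemma 4, the bias is at most $C(\lambda^{2-b}+a_n/\zeta)$. This is $o(n^{-1/2})$, because $n^{1/2}a_n/\zeta=\zeta$ for large $n$.

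*Moments.* Put $\alpha=\theta^{\mathrm T}F$ and $\hat\alpha=\hat\theta^{\mathrm T}\hat F$. Then $\|\hat\alpha-\alpha\|_{P,6}\le C(\lambda^{1-b}+a_n/\lambda)\to0$, $\|\alpha\|_{P,6}\le C$, and $P\alpha^2=\theta_\ell\in[1/\Lambda,1/\kappa]$. Write
$$
W=\hat\alpha u+\hat h\,\hat\theta^{\mathrm T}(x-\hat F).
$$
The first term has bounded third moment by Hölder's inequality. Given $z$, the variable $\hat\theta^{\mathrm T}(x-\hat F)$ has bounded third moment, since $\|\hat\theta\|_1\le C$. By construction, $\|\hat h\|_\infty\le C\zeta n^{1/2}$. Together with (13), these facts give $PW^2\le C$ and $P|W|^3=o(n^{1/2})$. The von Bahr–Esseen inequality then gives
$$
E|(P_{n/2}-P)W^2|^{3/2}\le Cn^{-1/2}P|W|^3\to0.
$$
Thus $\hat\omega_1^2-\operatorname{var}(W)\to0$ in probability.

*Part (i).* Conditioning on $(x,z)$ shows that $\operatorname{var}(W)\ge c_0P\hat\alpha^2\ge c$. The Berry–Esseen theorem and the bias bound prove the claim.

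*Part (ii).* By (13) and Lemma 4,
$$
\|W-\alpha\eta\|_{P,2}\le\sigma_0\|\hat\alpha-\alpha\|_{P,2}+\|\hat\alpha\|_{P,4}\|x^{\mathrm T}(\beta-\check\beta)\|_{P,4}+C\|\hat h\|_{P,2}\to0.
$$
Hence $\operatorname{var}(W)-\omega^2\to0$. Chebyshev's inequality and the bias bound give $\tilde\beta_\ell^{(1)}-\beta_\ell=P_{n/2}(\alpha\eta)+o_p(n^{-1/2})$. Average this with the expansion for the other half, and apply Lyapunov's theorem. Finally, $R_2(\beta)^2\le sL/n$. ∎

### Proof of Theorem 3

Given $\hat F$ in the event of Lemma 1, the mean of $\hat\Sigma$ is $\Sigma-P(\hat F-F)(\hat F-F)^{\mathrm T}$, and $|\hat F_k|+|F_k|\le Cr$. Sub-Gaussian tail bounds show that, with probability tending to one,
$$
\max_\phi|P_N\phi\eta|\le C\lambda,\qquad\max_{\phi,k}|(P_N-P)\phi x_k|\le Cr\lambda,\qquad\max_{k,k'}|\hat\Sigma_{kk'}-\Sigma_{kk'}|\le Cr^2\lambda.
$$
On this event, $\beta$ and $\theta$ are feasible for their programs.

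Put $\delta=\beta-\check\beta$. Minimality of the $L_1$ norm gives $\|\delta\|_1\le2s\|\delta\|_\infty\le2sm_\Omega\|\Sigma\delta\|_\infty$. Feasibility and the preceding display give
$$
\lambda^{-1}\max_\phi|P\phi u|+\|u\|_{P,2}\le C(1+r\|\delta\|_1).
$$
Apply Lemma A.1 with $M_0=1$ and $\bar f=0$ to the components of $F_k$. This gives
$$
\|\Sigma\delta\|_\infty=\max_k|PF_ku|\le Cr\lambda(1+r\|\delta\|_1).
$$
Since $r^2s\lambda\to0$, we conclude that $\|\delta\|_1\le Crs\lambda$ and $\|\Sigma\delta\|_\infty\le Cr\lambda$.

Likewise, $\|\hat\theta\|_1\le\|\theta\|_1\le m_\Omega$, and $\|\hat\theta-\theta\|_\infty\le m_\Omega\|\Sigma\hat\theta-e_\ell\|_\infty\le Cr^2\lambda$. With $S=\{k:|\theta_k|>r^2\lambda\}$,
$$
\|\hat\theta-\theta\|_1\le2\|(\hat\theta-\theta)_S\|_1+2\|\theta_{S^c}\|_1\le C(r^2\lambda)^{1-b}.
$$
By (2) and (5), the bias is at most $C(r^{3-2b}\lambda^{2-b}+a_n)=o(n^{-1/2})$. Furthermore,
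$$
\|W-\alpha\eta\|_{P,2}\le C\big(r\|\hat\theta-\theta\|_1+a_n/\lambda+r^2\|\delta\|_1\big)\to0.
$$
Finally, $c\le\omega\le C$ and $P|\alpha\eta|^3\le Cr=o(n^{1/2})$. The expansion and the normal limit follow as in Theorem 2(ii). The sample variance of $\alpha\eta$ is consistent by the von Bahr–Esseen inequality, and $P_{n/2}(W-\alpha\eta)^2=o_p(1)$. Hence $\hat\omega_1$ is consistent too. ∎

## Appendix E: Proof of results in Section 5

### A common construction

Let the instruments be independent and uniform, so that Assumption 2 follows from (8). Put $\psi(t)=12^{1/2}(t-1/2)$, which has mean zero and variance one. Let $H=H(z_q)$ be centered, with $PH^2\le2$ and $PH^6\le300$.

Take $s'\le\min(s-1,n)$ disjoint blocks of $K=\lfloor(p-1)/s'\rfloor$ indices from $\{2,\dots,p\}$. Form a set $S$ by drawing one index uniformly from each block. Given $a>0$ and $|\tau|,|\iota|\le1$ with $\mu:=s'a^2\le1/100$, define
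$$
F_1=\psi(z_1)+\tau H,\qquad c_H=\frac{\tau PH^2}{1+\tau^2PH^2},\qquad G=H-c_HF_1,\qquad\beta_1=\mu c_H+\iota,
$$
$$
F_k=\psi(z_k)+aG\,1\{k\in S\},\qquad\beta_k=a\,1\{k\in S\}\qquad(k\ge2).
$$
Let $\varepsilon_k\sim N(0,1/2)$ for $k\ge2$, let $\eta''\sim N(0,1)$, and let $(\varepsilon_1,\eta')$ be a centered normal pair with variances at most one. These are independent of one another and of $z$. Put $\eta=\eta'+\eta''-\beta^{\mathrm T}\varepsilon$. Then
$$
y=\mu H+\iota F_1+a\sum_{k\in S}\psi(z_k)+\eta'+\eta''.
$$

Since $P(GF_1)=0$, the matrix $\Sigma$ is block diagonal, with blocks $PF_1^2$ and $I+a^2(PG^2)1_S1_S^{\mathrm T}$. Thus $\Sigma\succeq I$ and $\theta=e_1/PF_1^2$. Assumption 3 holds because the $\psi(z_k)$ are independent and bounded, $\|G\|_{P,6}\le C$, and $|a\sum_{k\in S}w_k|\le\|w\|_2$. Also $\operatorname{var}(\eta\mid x,z)\ge1$. The distribution therefore lies in $\mathcal C(d,s)$ provided that $\tau H$ and $aH$ have bounded Hölder norms.

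Let $\mathbb P$ be the law of the sample, averaged over $S$. Define a law $\mathbb Q$ by two changes. Delete the terms $aG$ from $x$, and replace the variables $\psi(z_k)$, $k\in S$, in $y$ by unobserved independent copies.

**Lemma E.1.** *If $p\ge n^4$ and $a^2\le\log p/(100n)$, then the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero, uniformly in $H$.*

*Proof.* Condition on the sample values of $(z_1,z_q,\varepsilon_1,\eta')$, and let $G_i$ be the $i$th value of $G$. Since $PG^2\le2$, Chebyshev's inequality gives $\sum_iG_i^2\le3n$ except with probability $C/n$. Assume this bound, and make the two changes one block at a time.

For a given block, let $r_i$ be $\eta_i''$ plus the block's contribution to $y_i$, and put $o_{ik}=x_{ik}-\psi(z_{ik})$. Before and after the change, the sample is the same function of $(r_i,z_{ik},o_{ik})$, with $k$ in the block, and of independent variables whose law is unchanged.

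Let $\varphi$ be the standard normal density, and put $\bar\varphi(t)=E\varphi\{t-a\psi(z_2)\}$. The likelihood ratio of the block variables, before relative to after, is $K^{-1}\sum_k\mathcal L_k$, where
$$
\mathcal L_k=\prod_{i=1}^n\frac{\varphi\{r_i-a\psi(z_{ik})\}}{\bar\varphi(r_i)}\exp(2aG_io_{ik}-a^2G_i^2).
$$
After the change, and given the $r_i$, the $\mathcal L_k$ are independent with mean one. Jensen's inequality for $1/\bar\varphi$ and the identity $\int\varphi(t-u)^2/\varphi(t-u')\,dt=e^{(u-u')^2}$ give
$$
E\mathcal L_k^2\le\exp\Big(12a^2n+2a^2\sum_iG_i^2\Big)\le e^{18a^2n}.
$$
Each block thus contributes at most $K^{-1/2}e^{9a^2n}$ to the distance. Since $K\ge p/(2n)$ and $n\le p^{1/4}$, the total is at most $2^{1/2}p^{-1/8+0.09}$, which tends to zero. ∎

### Proof of Theorem 4

Take $s'=s-1$, $a^2=\log n/(100n)$, $\iota=0$, $M=\lceil s^{2/(2d+1)}\rceil$ and $\tau=\pm M^{-d}/\log n$. Give $(\varepsilon_1,\eta')$ the covariance $I_2-v_\pm v_\pm^{\mathrm T}$, where $v_\pm=(\tau,\mu)^{\mathrm T}$. With independent standard normal coefficients, draw
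$$
H(t)=M^{-1/2}\sum_{k=1}^M\{\xi_k\cos(2\pi kt)+\xi_k'\sin(2\pi kt)\}.
$$

Let $\mathcal G$ be the event that $1/2\le PH^2\le2$, $PH^6\le300$ and $\|H\|_\infty\le\log n$. The first condition holds with probability tending to one, since $M\to\infty$. Each $H(t)$ is standard normal, so the second fails with probability at most $15/300$. For the third, use a union bound on a grid of mesh $n^{-3}$, together with Bernstein's inequality $\|H'\|_\infty\le2\pi M\|H\|_\infty$ and $M\le n^2$. Hence $\operatorname{pr}(\mathcal G^c)\le0.05+o(1)$.

On $\mathcal G$, the same inequality bounds the $d$-Hölder constant of $\tau H$ by $2\pi$. Because $d<1/2$, we have $a\le|\tau|$ for large $n$. The distributions therefore lie in $\mathcal C(d,s)$, and under the two signs,
$$
\pm\beta_1\ge c\mu|\tau|\ge c\,s^{1/(2d+1)}/n. \tag{14}
$$

Let $\bar{\mathbb Q}_\pm$ be $\mathbb Q$ averaged over the unconditioned law of $H$. The sign enters only through the $n$ pairs $(\tau H+\varepsilon_1,\mu H+\eta')$. Given the values of $z_q$, these pairs are jointly normal and centered, with covariance
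$$
C_\pm=I_{2n}+v_\pm v_\pm^{\mathrm T}\otimes(\mathcal K-I_n),\qquad\mathcal K_{ii'}=M^{-1}\sum_{k=1}^M\cos\{2\pi k(z_{iq}-z_{i'q})\}.
$$
Since $\mathcal K\succeq0$, we have $C_\pm\succeq I/2$ for large $n$. With $\Delta=C_+-C_-$, the symmetrized Kullback–Leibler divergence is
$$
\tfrac12\operatorname{tr}(C_-^{-1}\Delta C_+^{-1}\Delta)\le2\|\Delta\|_F^2=16\tau^2\mu^2\|\mathcal K-I_n\|_F^2.
$$
As $E\mathcal K_{ii'}^2=1/(2M)$ for $i\ne i'$, its mean is at most $8\tau^2\mu^2n^2/M\le8\times10^{-4}$. By Pinsker's inequality, $\bar{\mathbb Q}_+$ and $\bar{\mathbb Q}_-$ are within $0.02$ in total variation.

Conditioning $H$ on $\mathcal G$ moves each law by at most $0.05+o(1)$. By Lemma E.1, the two resulting mixtures over $\mathcal C(d,s)$ are within $0.12+o(1)$. Every test of the sign thus errs with probability at least $0.44-o(1)$ under one of them. By (14), the sign of $\bar\beta_1$ errs only when $|\bar\beta_1-\beta_1|\ge c\,s^{1/(2d+1)}/n$. ∎

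### Proof of Theorem 5

Take $H=0$, $\tau=0$, $\eta'=0$, $\varepsilon_1\sim N(0,1)$ and $s'=\min(s-1,n)$. The hypotheses give $s'\to\infty$. They also allow a fixed $\mu\in(0,1/100]$ with $a^2=\mu/s'\le\log p/(100n)$ for large $n$. Let $\beta_1=\iota\in\{0,n^{-1/2}\}$. Then $\Sigma=I$ and $\omega^2\to1+\mu/2$. By Lemma E.1, under $\mathbb Q_\iota$,
$$
n^{1/2}\bar\beta_1\rightsquigarrow N\{n^{1/2}\iota,\ v(1+\mu/2)\}. \tag{15}
$$

Under $\mathbb Q_\iota$, the law of $(x,z)$ does not depend on $\iota$, and $y=\iota\psi(z_1)+A_n+\eta''$. Here $A_n$ is independent of $(x,z,\eta'')$, and $A_n\rightsquigarrow N(0,\mu)$. Let $f_n$ be the density of $A_n+\eta''$. Both $f_n$ and $f_n'$ converge pointwise to their $N(0,1+\mu)$ counterparts. By Cauchy–Schwarz,
$$
f_n'(t)^2/f_n(t)\le E\{(t-A_n)^2\varphi(t-A_n)\},
$$
and the right side is a density converging pointwise to a density. The generalized dominated convergence theorem gives $I_n:=\int f_n'^2/f_n\to1/(1+\mu)$.

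Since $\int\{f_n^{1/2}(t-h)-f_n^{1/2}(t)\}^2dt\le h^2I_n/4$, the Hellinger affinity of the two laws $\mathbb Q_\iota$ is at least $\{1-I_n/(8n)\}^n$. Affinity does not decrease under measurable maps, and it is upper semicontinuous under weak convergence. Comparing with the two limits in (15) gives $v>0$ and
$$
\exp\Big\{-\frac1{8v(1+\mu/2)}\Big\}\ge\exp\Big\{-\frac1{8(1+\mu)}\Big\}.
$$
Hence $v\ge(1+\mu)/(1+\mu/2)>1$. ∎

## References

Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *J. Econometrics* 228.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

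Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Daubechies, I., Defrise, M. and De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Friedlander, M. P. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34.

Gautier, E. and Rose, C. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454. Early versions by E. Gautier and A. B. Tsybakov.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *J. Econometrics* 217.

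Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.* 132.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *J. Amer. Statist. Assoc.* 110.

Nguyen, L. M., Liu, J., Scheinberg, K. and Takáč, M. (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.

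Niu, Z., Gu, Y. and Li, W. (2022). Estimation and inference for high-dimensional nonparametric additive instrumental-variables regression. arXiv:2204.00111.

Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Zhu, Y. (2018). Sparse linear models and $\ell_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *J. Econometrics* 202.
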